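\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper,bottom=4.3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bz}{{\mathbf{z}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{On the best constants for approximating\\vector-valued functions in $L^p$ by samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
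Given a function $f\in L^p(\Omega;\cH)$ with values in a Hilbert space, we compare the error of projecting $f$ onto the span of $m\ge k$ of its samples with the error $d_k^{(p)}$ of the best $k$-dimensional subspace. Kressner, Ni and Uschmajew (\textit{J. Complexity}, 86:101887, 2025) obtained the prefactor $\sqrt{k+1}$ for $p=2$ and $m=k$. We establish the prefactor $\lambda^{\max\{1/2,\,1-1/p\}}$, where $\lambda=(m+1)/(m+1-k)$, for all $1\le p<\infty$ and $m\ge k$. The exponent is optimal for every $p$. We also determine the best prefactor asymptotically in three regimes. For $p\le2$ and $m-k\gg\sqrt k$ it is $\sqrt\lambda$. For $p>2$ and $1\ll m-k\ll k$ it is $(2/p)^{1/p}(1-2/p)^{1/2-1/p}\lambda^{1-1/p}$. For $m\gg k$ it is $1+(1/2+o(1))k/m$ for every finite $p$.
\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space, let $(\Omega,\mathcal A,\mu)$ be a measure space with $0<\mu(\Omega)<\infty$, and let $1\le p<\infty$. We write $\|\cdot\|$ for the norm of $\cH$ and $\|\cdot\|_p$ for the norm of the Lebesgue--Bochner space $L^p(\Omega;\cH)$. The average Kolmogorov widths of $f\in L^p(\Omega;\cH)$ are
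\[
d_k^{(p)}(f)=\inf\big\{\|f-P_\cU f\|_p\colon \text{$\cU\subseteq\cH$ is a subspace with $\dim\cU\le k$}\big\},
\]
where $P_\cU$ is the orthogonal projector onto $\cU$.

Reduced basis methods and column subset selection do not use arbitrary subspaces, but spans of values of $f$. For $\by=(y_1,\dots,y_m)\in\Omega^m$, let $\Pi_\by$ be the orthogonal projector onto the span of $f(y_1),\dots,f(y_m)$, and put
\[
s_m^{(p)}(f)=\essinf_{\by\in\Omega^m}\|f-\Pi_\by f\|_p ,
\]
with respect to the product measure $\mu^{\otimes m}$. For $1\le k\le m$, the price of using samples is the smallest number $C_p(k,m)$ such that
\[
s_m^{(p)}(f)\le C_p(k,m)\cdot d_k^{(p)}(f)
\]
holds for all $(\Omega,\mathcal A,\mu)$, $\cH$ and $f$. We will express it in terms of
\[
\lambda=\frac{m+1}{m+1-k}.
\]

Kressner, Ni and Uschmajew~\cite[Theorem~1]{KNU} proved $C_2(k,k)\le\sqrt{k+1}$ by carrying the volume sampling of Deshpande et al.~\cite{DRVW} over to Bochner spaces. For approximation in the supremum norm, Binev et al.~\cite{Binev} obtained the prefactor $k+1$ for $m=k$. Neumayer and Ullrich~\cite{NU} recently extended this to the prefactor $\lambda$ for $m\ge k$ and showed it to be best possible. This paper is concerned with the other values of $p$.

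\paragraph*{Main results}
Our first result contains the theorem from~\cite{KNU} as the case $p=2$, $m=k$.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$, $1\le k\le m$, and $f\in L^p(\Omega;\cH)$. Then
\begin{equation}\label{eq:main}
s_m^{(p)}(f)\le\Big(\frac{m+1}{m+1-k}\Big)^{\max\{\frac12,\,1-\frac1p\}}\cdot d_k^{(p)}(f).
\end{equation}
If $p\ge2$, the right-hand side bounds $\|f-\Pi_\by f\|_p$ for all $\by$ in a set of positive product measure.
\end{theorem}

The second result shows that the exponent is the right one for every $p$, and it identifies the best constants. Here $p$ is fixed, and the limits refer to arbitrary sequences of pairs $(k,m)$ with the stated properties.

\begin{theorem}\label{thm:sharp}
The following holds.
\begin{itemize}
\item[\upshape (i)] If $2\le p<\infty$, then $\frac13\lambda^{1-1/p}\le C_p(k,m)\le\lambda^{1-1/p}$ for all $m\ge k$, with equality on the right for $m=k$.
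\item[\upshape (ii)] If $1\le p\le2$ and $(m-k)/\sqrt k\to\infty$, then $C_p(k,m)=(1+o(1))\sqrt\lambda$.
\item[\upshape (iii)] If $2<p<\infty$, $m-k\to\infty$, and $m/k\to1$, then
\[
C_p(k,m)=(c_p+o(1))\,\lambda^{1-1/p},\qquad c_p=\Big(\frac2p\Big)^{\frac1p}\Big(1-\frac2p\Big)^{\frac12-\frac1p}.
\]
\item[\upshape (iv)] If $1\le p<\infty$ and $m/k\to\infty$, then $C_p(k,m)=1+\big(\frac12+o(1)\big)\frac km$.
\end{itemize}
\end{theorem}

For $2<p<\infty$, the bound~\eqref{eq:main} interpolates between $\sqrt\lambda$ at $p=2$ and $\lambda$ at $p=\infty$. Both endpoint bounds are asymptotically sharp, yet parts (iii) and (iv) improve on the interpolated one. The constant $c_p$ is less than one, tends to one at both endpoints, and has its minimum $1/\sqrt2$ at $p=4$. By (iv), a prefactor $1+\eps$ requires, and is achieved with, $(1+o(1))k/(2\eps)$ samples as $\eps\to0$, uniformly in $k$. This is half of what is needed for $p=\infty$.

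Some cases remain open. For $p>2$, outside the regimes (iii), (iv) and $m=k$, we determine $C_p(k,m)$ only up to the factor $3$. For $p<2$ and $m-k=o(\sqrt k)$ we do not know its order. Since $C_p(k,m)$ is nonincreasing in $m$, part (ii) and Theorem~\ref{thm:main} give $c\,k^{1/4}\le C_p(k,k)\le\sqrt{k+1}$ with some $c>0$. Finally, our theorems concern existence and make no claim about the cost of finding the samples.

\paragraph*{Finite-dimensional setting}
For finite $\Omega$, our problem is column subset selection with the error measured by the $\ell_p$ norm of the Euclidean column norms. Here Guruswami and Sinop~\cite{GS} proved~\eqref{eq:main} for $p=2$ and all $m\ge k$, and showed its optimality to leading order in $k/m$. For $m=k$ and general $p$, Deshpande and Varadarajan~\cite{DV} obtained the prefactor $k+1$ by sampling with the $p$th power of the volume. Dan et al.~\cite{Dan} combined determinantal weights with the Riesz--Thorin theorem to obtain $(k+1)^{\max\{1/p,\,1-1/p\}}$ for the entrywise $\ell_p$ norm. Their bound transfers to our norm, because Euclidean spaces embed almost isometrically into $\ell_p$. Thus, for finite $\Omega$, the case $m=k$, $p\ge2$ of~\eqref{eq:main} is essentially theirs, whereas for $p<2$ we lower their exponent $1/p$ to $1/2$.

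For $p>2$ and $m\approx(1+\eps)k$, Yalamanchili and Bhaskara~\cite{YB} gave a polynomial-time algorithm with a prefactor polynomial in $1/\eps$. They rescale the columns by their residuals, which reduces the problem to $p=\infty$. Together with~\cite{NU}, this reduction yields the prefactor $\lambda\approx\eps^{-1}$ for small $\eps$. Our results show that the correct order is $\eps^{-(1-1/p)}$. A stronger requirement, which we do not address, is that the span of the samples contain a good $k$-dimensional subspace; see~\cite{WY} and the references there.

We use the sampling density from~\cite{DV} and, following~\cite{Dan}, complex interpolation. To handle oversampling, we interpolate an operator-valued family built from the dual basis of the samples. The constant $c_p$ results from retaining a remainder term in this argument and localizing in the spectrum of a frame operator. The step from $p=2$ to $p<2$ in Theorem~\ref{thm:main} is only a rescaling, and in that range the work lies in the lower bound.

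\paragraph*{Measurability and notation}
We fix a representative of $f$ that is an everywhere pointwise limit of simple functions, and we may then assume that $\cH$ is separable. By the Gram--Schmidt formulas, $\by\mapsto\Pi_\by$ is measurable, and so are the other functions of the samples that appear below. Another representative changes $\|f-\Pi_\by f\|_p$ only on a null set. For $a,b\in\cH$, we write $a\otimes b$ for the operator $x\mapsto\langle b,x\rangle a$. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and $\preceq$ is the order of self-adjoint operators. When complex scalars occur, we work in the complexified spaces, with inner products linear in the second argument.

\section{Change of density}

Let $\gamma\in L^p(\Omega)$ be positive everywhere, and put $g=f/\gamma$ and $\nu=\gamma^p\mu/\|\gamma\|_p^p$. The probability measure $\nu$ has the same null sets as $\mu$, and the samples of $f$ and $g$ have the same spans. For every closed subspace $\mathcal V\subseteq\cH$,
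\begin{equation}\label{eq:density}
\|f-P_{\mathcal V}f\|_{L^p(\mu)}=\|\gamma\|_p\cdot\|g-P_{\mathcal V}g\|_{L^p(\nu)}.
\end{equation}

\begin{lemma}\label{lem:monotone}
If $1\le p\le q<\infty$, then $C_p(k,m)\le C_q(k,m)$.
\end{lemma}

\begin{proof}
Let $\dim\cU\le k$ and take $\gamma=\|f-P_\cU f\|+\eps(1+\|f\|)$. Then $g$ is bounded and $d_k^{(q)}(g)\le1$ with respect to $\nu$. Hence
\[
s_m^{(p)}(f)=\|\gamma\|_p\,s_m^{(p)}(g)\le\|\gamma\|_p\,s_m^{(q)}(g)\le\|\gamma\|_p\,C_q(k,m).
\]
Let $\eps\to0$ and take the infimum over $\cU$.
\end{proof}

We call $f$ \emph{normalized} if $\mu(\Omega)=1$ and a subspace $\cU$ with $\dim\cU\le k$ is given such that
\[
w=Qf,\qquad Q=I-P_\cU,
\]
satisfies $\|w(y)\|\le1$ for all $y$. The choice $\gamma=\|f-P_\cU f\|+\eps$ in~\eqref{eq:density} shows that any bound on $s_m^{(p)}(f)$ valid for all normalized $f$ is a bound on $C_p(k,m)$.

\section{Ratios of expected volumes}\label{sec:volume}

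Let $2\le p<\infty$ and $\theta=2/p$. For $\by\in\Omega^j$, let $G^{(j)}(\by)$ be the Gramian of $f(y_1),\dots,f(y_j)$, and put
\[
V_j=\big(\det G^{(j)}\big)^{1/2},\qquad Z_j=\int_{\Omega^j}V_j^p\dd\mu^{\otimes j},\qquad V_0=Z_0=1.
\]
Hadamard's inequality gives $Z_j<\infty$. If $Z_j>0$, we denote by $\E_j$ the expectation with respect to the probability density $\varrho_j=V_j^p/Z_j$, and we omit the random tuple from the notation inside $\E_j$. Since $V_{j+1}(y,\bz)=V_j(\bz)\,\|f(y)-\Pi_\bz f(y)\|$, we have
\begin{equation}\label{eq:ratio}
R_j:=\frac{Z_{j+1}}{Z_j}=\E_j\|f-\Pi f\|_p^p .
\end{equation}
If $Z_{m+1}=0$, then $Z_j>0=Z_{j+1}$ for some $j\le m$. By~\eqref{eq:ratio}, the error then vanishes on a set of positive measure in $\Omega^j$, and hence also in $\Omega^m$. When proving upper bounds we may therefore assume $Z_{m+1}>0$, which implies $Z_j>0$ for $j\le m$.

For the rest of this section, let $f$ be normalized and $Z_{m+1}>0$. Let $r(y,\bz)$ be the unit vector in the direction of $f(y)-\Pi_\bz f(y)$, or zero if this residual vanishes. We write $\by_{-i}$ for the tuple $\by$ without its $i$th entry. For $0\le j\le m$, define the operators
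\begin{align*}
X_{j+1}^\zeta(\by)&=\sum_{i=1}^{j+1}\Big(\frac{\varrho_j(\by_{-i})}{\varrho_{j+1}(\by)}\Big)^{\zeta/2}r(y_i,\by_{-i})\otimes w(y_i),&&0\le\re\zeta\le1,\\
Y_j^\zeta(\bz)&=\int_\Omega\Big(\frac{\varrho_{j+1}(y,\bz)}{\varrho_j(\bz)}\Big)^{1-\zeta/2}r(y,\bz)\otimes w(y)\dd\mu(y),&&\re\zeta=1,
\end{align*}
wherever the denominators are positive. Complex powers of zero are taken to be zero. Note that
\begin{equation}\label{eq:ranges}
X_{j+1}^\zeta(\by)=\Pi_\by X_{j+1}^\zeta(\by)\,Q,\qquad Y_j^\zeta(\bz)=(I-\Pi_\bz)\,Y_j^\zeta(\bz).
\end{equation}
The second part of the next lemma rests on the anticommutation relation for alternating functions, familiar from the theory of fermions.

\begin{lemma}\label{lem:XY}
The following holds.
\begin{itemize}
\item[\upshape (i)] If $\varrho_{j+1}(\by)>0$, then $X_{j+1}^\theta(\by)=R_j^{1/p}\,\Pi_\by Q$ and $\|\Pi_\by Q\|_\HS^2=\tr(\Pi_\by Q)\ge j+1-k$.
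\item[\upshape (ii)] If $\re\zeta=1$, then the numbers
\[
a_j=\frac1{j+1}\,\E_{j+1}\|X_{j+1}^\zeta\|_\HS^2,\qquad b_j=(j+1)\,\E_j\|Y_j^\zeta\|_\HS^2
\]
satisfy $a_j+b_{j-1}\le1$ for $1\le j\le m$, as well as $b_m\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Ad~(i). The vectors $f_i^*=r(y_i,\by_{-i})\,V_j(\by_{-i})/V_{j+1}(\by)$ lie in the range of $\Pi_\by$ and satisfy $\langle f_i^*,f(y_l)\rangle=\delta_{il}$. They thus form the dual basis of the samples, and $\sum_if_i^*\otimes f(y_i)=\Pi_\by$. Multiplying by $R_j^{1/p}Q$ from the right gives the first claim. The second follows from $\tr(\Pi_\by P_\cU)\le k$.

Ad~(ii). Let $1\le j\le m+1$. We equip the exterior power $\bigwedge^j\cH$ with the inner product $\langle u_1\wedge\dots\wedge u_j,v_1\wedge\dots\wedge v_j\rangle=\det[\langle u_i,v_l\rangle]$. Put $F_j(\by)=f(y_1)\wedge\dots\wedge f(y_j)/V_j(\by)$ if $V_j(\by)>0$, and $F_j(\by)=0$ otherwise, with $F_0=1$. The function $\Psi=\varrho_j^{\zeta/2}F_j$ on $\Omega^j$ is alternating and has $L^2$ norm one. For $\by\in\Omega^{j+1}$ and $\bz\in\Omega^{j-1}$, consider the elements
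\[
A(\by)=\sum_{i=1}^{j+1}(-1)^{i-1}\Psi(\by_{-i})\otimes w(y_i),\qquad B(\bz)=\int_\Omega\Psi(y,\bz)\otimes w(y)\dd\mu(y)
\]
of the Hilbert space $\big(\bigwedge^j\cH\big)\otimes\cH$. In the expansion of $\|A(\by)\|^2$, each diagonal term has integral $\|w\|_2^2\le1$. Since $\Psi$ is alternating, the term with indices $i\ne l$ equals
\[
-\langle\Psi(y_l,\bz),\Psi(y_i,\bz)\rangle\,\langle w(y_l),w(y_i)\rangle,
\]
where $\bz$ consists of the remaining entries of $\by$. Its integral is $-\int\|B\|^2$. Therefore
\begin{equation}\label{eq:exchange}
\frac1{j+1}\int_{\Omega^{j+1}}\|A\|^2\dd\mu^{\otimes(j+1)}+j\int_{\Omega^{j-1}}\|B\|^2\dd\mu^{\otimes(j-1)}\le1.
\end{equation}

Suppose $j\le m$ and $V_{j+1}(\by)>0$. The Gramian of the vectors $(-1)^{i-1}V_j(\by_{-i})F_j(\by_{-i})$ is the cofactor matrix of $G^{(j+1)}(\by)$. This is a positive multiple of $G^{(j+1)}(\by)^{-1}$, the Gramian of the $f_i^*$. Hence the unit vectors $(-1)^{i-1}F_j(\by_{-i})$ have the same Gramian as the $r(y_i,\by_{-i})$, and $\|A(\by)\|^2=\varrho_{j+1}(\by)\|X_{j+1}^\zeta(\by)\|_\HS^2$. So the first term in~\eqref{eq:exchange} is at least $a_j$. For $j=m+1$ we only use that it is nonnegative.

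If $V_{j-1}(\bz)>0$, then $F_j(y,\bz)=r(y,\bz)\wedge F_{j-1}(\bz)$, and $x\mapsto x\wedge F_{j-1}(\bz)$ is an isometry on the kernel of $\Pi_\bz$. Since $1-\zeta/2$ is the complex conjugate of $\zeta/2$, we get $\|B(\bz)\|^2=\varrho_{j-1}(\bz)\|Y_{j-1}^\zeta(\bz)\|_\HS^2$. So the second term in~\eqref{eq:exchange} is at least $b_{j-1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use Hadamard's three-lines theorem. Let $h$ be bounded and continuous on the strip $0\le\re\zeta\le1$ and holomorphic in its interior. If $|h|\le M_0$ on $\re\zeta=0$ and $|h|\le M_1$ on $\re\zeta=1$, then $|h(\theta)|\le M_0^{1-\theta}M_1^\theta$.

\begin{theorem}\label{thm:expected}
Let $2\le p<\infty$ and $f\in L^p(\Omega;\cH)$ with $Z_{m+1}>0$. Then
\[
\E_m\|f-\Pi f\|_p^p\le\lambda^{p-1}\,d_k^{(p)}(f)^p.
\]
\end{theorem}

\begin{proof}
A change of density divides $Z_j$ by $\|\gamma\|_p^{pj}$, and hence $R_m$ by $\|\gamma\|_p^p$. In view of~\eqref{eq:ratio}, it thus suffices to show $R_m^{1/p}\le\lambda^{1-1/p}$ for normalized $f$. By symmetry,
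\[
h(\zeta):=\E_{m+1}\tr X_{m+1}^\zeta=(m+1)\int_{\Omega^{m+1}}\varrho_{m+1}(y,\bz)^{1-\zeta/2}\varrho_m(\bz)^{\zeta/2}\langle w(y),r(y,\bz)\rangle\dd\mu^{\otimes(m+1)}.
\]
On the whole strip, the integrand is dominated by the integrable function $\varrho_{m+1}(y,\bz)+\varrho_m(\bz)$. Hence the three-lines theorem applies to $h$.

Let $T=\E_{m+1}\tr(\Pi Q)$. By Lemma~\ref{lem:XY}(i), we have $T\ge m+1-k$ and $h(\theta)=R_m^{1/p}T$. For $\re\zeta=0$, clearly $|h(\zeta)|\le m+1$. For $\re\zeta=1$, we obtain from~\eqref{eq:ranges} and $a_m\le1$ that
\[
|h(\zeta)|\le\E_{m+1}\big(\|X_{m+1}^\zeta\|_\HS\,\|\Pi Q\|_\HS\big)\le\sqrt{(m+1)T}.
\]
It follows that $R_m^{1/p}T\le(m+1)^{1-1/p}\,T^{1/p}$, and so $R_m^{1/p}\le((m+1)/T)^{1-1/p}\le\lambda^{1-1/p}$.
\end{proof}

A random variable is at most its mean with positive probability, and the case $Z_{m+1}=0$ was settled in Section~\ref{sec:volume}. This proves Theorem~\ref{thm:main} for $p\ge2$. For $p<2$, Lemma~\ref{lem:monotone} gives $C_p(k,m)\le C_2(k,m)\le\sqrt\lambda$.\qed

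\section{Slight oversampling}

The preceding proof discarded the term $b_{j-1}$ in Lemma~\ref{lem:XY}(ii). To profit from it, we test $X^\zeta$ against an operator that changes little when one sample is removed. Part of the resulting trace can then be moved from $X^\zeta$ to $Y^\zeta$.

\begin{theorem}\label{thm:slight}
Let $2<p<\infty$, $0<\eps<1$, and $\ell=\lceil1/\eps\rceil$. There is a constant $D$, depending only on $p$ and $\eps$, such that for $m-k\ge\ell$,
\[
C_p(k,m)\le\mathrm e^{4\eps}c_p\,\Lambda_0^{1-1/p}+D\,\Lambda_0^{1-2/p},\qquad\Lambda_0=\frac{m+1}{m+1-k-\ell}.
\]
\end{theorem}

\begin{proof}
Let $f$ be normalized with $Z_{m+1}>0$. Put $\sigma=1-\theta$, so that $c_p=\theta^{\theta/2}\sigma^{\sigma/2}$. Let $n=m+1$ and $J=\{m-\ell+1,\dots,m\}$, and define
\[
T=\frac1\ell\sum_{j\in J}\E_{j+1}\tr(\Pi Q),\qquad\Lambda=\frac nT,\qquad\kappa=\sigma\Lambda .
\]
Lemma~\ref{lem:XY}(i) gives $\Lambda\le\Lambda_0$. With a tuple $\by$ of any length we associate the frame operator
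\[
K(\by)=\frac1\kappa\sum_iw(y_i)\otimes w(y_i).
\]
For a scalar function $\psi$, we define $\psi(K)$ by spectral calculus on the range of $K$, and as zero on the kernel. Two finite positive measures $\alpha,\beta$ on $(0,n/\kappa]$ are given by
\[
\int\psi\dd\alpha=\frac1\ell\sum_{j\in J}\E_{j+1}\tr\big(\Pi\,\psi(K)\big),\qquad
\int\psi\dd\beta=\frac1\ell\sum_{j\in J}\E_j\tr\big((I-\Pi)\,\psi(K)\big).
\]
The range of $K$ equals the range of $Q\Pi$, so the projector $P$ onto it satisfies $P\Pi=PQ\Pi=Q\Pi$. Hence $\alpha$ has total mass $T$. The two sums together involve $\ell+1$ tuple lengths, and $\tr K\le n/\kappa=T/\sigma$ for each of them. Thus
\begin{equation}\label{eq:moment}
\int x\dd(\alpha+\beta)(x)\le(1+\eps)\frac T\sigma .
\end{equation}

For $x\ge0$, let
\[
u(x)=x+\eps^2,\qquad\phi_\zeta=u^{(\zeta-1)/(1+\theta)},\qquad g=\sigma(\sqrt u-\eps),
\]
and consider
\[
h(\zeta)=\frac1\ell\sum_{j\in J}\E_{j+1}\tr\big(X_{j+1}^\zeta\,\phi_\zeta(K)\big).
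\]
Since $|\phi_\zeta|\le\eps^{-2}$ on the strip, the three-lines theorem applies to $h$ as before. We have $R_j^{1/p}\ge s_m^{(p)}(f)$ for $j\le m$ and $Q\phi_\theta(K)=\phi_\theta(K)\succeq0$. So Lemma~\ref{lem:XY}(i) yields
\begin{equation}\label{eq:center}
h(\theta)\ge s_m^{(p)}(f)\cdot A,\qquad A=\int u^{-\sigma/(1+\theta)}\dd\alpha .
\end{equation}

\emph{The line $\re\zeta=0$.} Here the coefficients in $X_{j+1}^\zeta$ have modulus one, and the unit vectors $r(y_i,\by_{-i})$ lie in the range of $\Pi$. Therefore
\[
\big|\tr\big(X_{j+1}^\zeta\phi_\zeta(K)\big)\big|^2\le n\sum_i\|\Pi\,\phi_\zeta(K)^*w(y_i)\|^2=n\kappa\tr\big(\Pi K|\phi_\zeta|^2(K)\big).
\]
As $x|\phi_\zeta(x)|^2\le u(x)^{-\sigma/(1+\theta)}$, we conclude that
\begin{equation}\label{eq:left}
|h(\zeta)|\le\sqrt{n\kappa A}.
\end{equation}

\emph{The line $\re\zeta=1$.} Here $|\phi_\zeta|=1$. We split $\phi_\zeta=(1-g)\phi_\zeta+\psi$ with $\psi=g\phi_\zeta$. Then $\psi(0)=0$ and $|\psi'|\le L:=(1+|\im\zeta|)/\eps$. This implies
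\begin{equation}\label{eq:lipschitz}
\|\psi(K)-\psi(K')\|_\HS\le L\|K-K'\|_\HS
\end{equation}
for positive semidefinite $K,K'$ of finite rank. Indeed, take orthonormal eigenbases $(v_i)$, $(v_l')$ of $K$, $K'$ in a finite-dimensional space containing both ranges, with eigenvalues $x_i$, $x_l'$. The square of the left-hand side is $\sum_{i,l}|\psi(x_i)-\psi(x_l')|^2\langle v_i,v_l'\rangle^2$, and the same formula with the identity in place of $\psi$ gives $\|K-K'\|_\HS^2$.

By symmetry, $\E_{j+1}\tr(X_{j+1}^\zeta\psi(K))$ equals
\[
(j+1)\int_{\Omega^{j+1}}\varrho_{j+1}(y,\bz)^{1-\zeta/2}\varrho_j(\bz)^{\zeta/2}\big\langle w(y),\psi(K(y,\bz))\,r(y,\bz)\big\rangle\dd\mu^{\otimes(j+1)}.
\]
Replacing $K(y,\bz)$ by $K(\bz)$ turns this into $(j+1)\,\E_j\tr(Y_j^\zeta\psi(K))$. Since $\int\sqrt{\varrho_{j+1}\varrho_j}\le1$, inequality~\eqref{eq:lipschitz} shows that the replacement causes an error of at most $nL/\kappa$. Using~\eqref{eq:ranges}, we obtain
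\begin{multline*}
\big|\E_{j+1}\tr\big(X_{j+1}^\zeta\phi_\zeta(K)\big)\big|\le\Big(na_j\,\E_{j+1}\tr\big(\Pi\,(1-g)^2(K)\big)\Big)^{1/2}\\
+\Big(nb_j\,\E_j\tr\big((I-\Pi)\,g^2(K)\big)\Big)^{1/2}+\frac{nL}\kappa .
\end{multline*}
By Lemma~\ref{lem:XY}(ii), $\sum_{j\in J}(a_j+b_j)\le\ell+1$. Averaging over $J$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:right}
|h(\zeta)|\le\sqrt{nT}\Big(\sqrt{(1+\eps)B}+\frac L{\sigma\sqrt\Lambda}\Big),\qquad B=\frac1T\Big(\int(1-g)^2\dd\alpha+\int g^2\dd\beta\Big).
\end{equation}

\emph{Conclusion.} Let $M=T^{-1}\int\sqrt u\dd\alpha$. By Jensen's inequality, $A/T\ge M^{-2\sigma/(1+\theta)}$. We apply the three-lines theorem to $\exp(\eps(\zeta-\theta)^2)h(\zeta)$. The additional factor has modulus at most $\exp(\eps-\eps|\im\zeta|^2)$, which absorbs the growth of $L$. Since $1-\sigma/2=(1+\theta)/2$, the estimates~\eqref{eq:center}, \eqref{eq:left} and~\eqref{eq:right} yield
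\begin{align}
s_m^{(p)}(f)&\le\mathrm e^\eps A^{-(1+\theta)/2}(n\kappa)^{\sigma/2}(nT)^{\theta/2}\Big(\sqrt{(1+\eps)B}+D_1\Lambda^{-1/2}\Big)^\theta\notag\\
&\le\mathrm e^\eps\sigma^{\sigma/2}\Lambda^{1-1/p}M^\sigma\Big(((1+\eps)B)^{\theta/2}+D_1^\theta\Lambda^{-1/p}\Big),\label{eq:almost}
\end{align}
where $D_1$ depends only on $p$ and $\eps$.

From $g(x)^2\le\sigma^2x$ and~\eqref{eq:moment} we get $B\le1-2\sigma(M-\eps)+\sigma(1+\eps)$, and hence
\[
2\sigma M+B\le(1+\sigma)(1+2\eps).
\]
In particular, $M\le3/\sigma$. Since $2\sigma+\theta=1+\sigma$, the weighted inequality of arithmetic and geometric means, applied to $M$ and $B/\theta$, gives $M^{2\sigma}(B/\theta)^\theta\le(1+2\eps)^{1+\sigma}$. Thus $M^\sigma B^{\theta/2}\le(1+2\eps)\theta^{\theta/2}$. Inserting these bounds into~\eqref{eq:almost} and using $\Lambda\le\Lambda_0$ proves the theorem.
\end{proof}

\section{Strong oversampling}

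For $m\gg k$ we sample in two stages, in the manner of the adaptive sampling in~\cite{DRVW}. The first stage uses Theorem~\ref{thm:main}. For the second we need an $L^p$ counterpart, with the exact leading constant, of the additive error bound of Frieze, Kannan and Vempala~\cite{FKV}.

\begin{lemma}\label{lem:additive}
Let $4\le p<\infty$, $\|f\|_p=1$, and $d_k^{(p)}(f)^p\le1-b$ with $0<b\le1$. Let $0<\eta\le1$ and $M>0$. Then every integer $n\ge M(1+2\sqrt b/\eta)$ satisfies
\[
s_n^{(p)}(f)^p\le1-b+\frac p2(1+\eta)\frac kM+21p^2\,\frac{b^{3/2}}\eta .
\]
\end{lemma}

\begin{proof}
After restricting to $\{f\ne0\}$ and changing the density with $\gamma=\|f\|$, we may assume $\mu(\Omega)=1$ and $\|f(y)\|=1$ for all $y$. Let $\Sigma=\int f\otimes f\dd\mu$, and let $P$ be the spectral projector of $M\Sigma$ for the interval $(\eta,\infty)$. Define
\begin{gather*}
A=M\Sigma(I+M\Sigma)^{-1}P,\qquad c(y,y')=M\big\langle(I+M\Sigma)^{-1}Pf(y),f(y')\big\rangle,\\
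\tau(y)=\|Pf(y)\|^2\le1,\qquad u(y)=1-\langle f(y),Af(y)\rangle\in(0,1].
\end{gather*}
Then $c(y,y')^2\le M^2\tau(y)\tau(y')$ and
\[
\int c(y,y')f(y')\dd\mu(y')=Af(y),\qquad\frac1M\int c(y,y')^2\dd\mu(y')=\langle f(y),A(I-A)f(y)\rangle\le\tau(y).
\]

Let $\rho\ge1$ be a function whose integral $\bar\rho$ is at most $n/M$. Draw $y_1,\dots,y_n$ independently from $\rho\mu/\bar\rho$. For fixed $y$, put
\[
\xi_i=\frac{\bar\rho\,c(y,y_i)}{n\rho(y_i)}f(y_i),\qquad\Delta=\Big\|f(y)-\sum_{i=1}^n\xi_i\Big\|^2,\qquad S=n\,\E(\xi_1\otimes\xi_1).
\]
We have $\|f(y)-\Pi_\by f(y)\|^2\le\min\{\Delta,1\}$ and
\begin{equation}\label{eq:S}
S\preceq\frac1M\int\frac{c(y,y')^2}{\rho(y')}f(y')\otimes f(y')\dd\mu(y').
\end{equation}
Hence $\tr S\le\tau(y)$ and $\E\Delta\le\|(I-A)f(y)\|^2+\tr S\le u(y)$. If $\tr(\Sigma A)\ge b$, the choice $\rho=1$ already gives $\E\|f-\Pi_\by f\|_p^p\le\int u\dd\mu\le1-b$.

Now assume $\tr(\Sigma A)<b$. Since $A\succeq\frac\eta2P$, we have $\int\tau\dd\mu\le2b/\eta$, so $\rho=1+\tau/\sqrt b$ is admissible. It satisfies $\tau/\rho\le\sqrt b$, which implies $\|\xi_i\|^2\le\sqrt b$. For a unit vector $v$, we insert
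\[
\langle f(y'),v\rangle^2\le2\tau(y')+2\langle f(y'),(I-P)v\rangle^2
\]
into~\eqref{eq:S} and use $\|M\Sigma(I-P)\|\le\eta$. This gives $\|S\|\le2\sqrt b\,\tau(y)+2\eta\sqrt b\,\tau(y)\le4\sqrt b\,\tau(y)$. With $\tilde\xi_i=\xi_i-\E\xi_i$ and $a=(I-A)f(y)$, write
\[
\Delta=\|a\|^2-2\sum_i\langle a,\tilde\xi_i\rangle+\sum_i\|\tilde\xi_i\|^2+\sum_{i\ne l}\langle\tilde\xi_i,\tilde\xi_l\rangle .
\]
By independence, the three random terms have variances at most $4\|S\|$, $4\sqrt b\tr S$, and $2\|S\|\tr S$, respectively. Thus $\Var\Delta\le3(16+4+8)\sqrt b\,\tau(y)=84\sqrt b\,\tau(y)$.

For $x_0\in[0,1]$ and $x\ge0$,
\[
\min\{x,1\}^{p/2}\le x_0^{p/2}+\frac p2x_0^{p/2-1}(x-x_0)+\frac{p^2}8(x-x_0)^2.
\]
For $x\le1$ this is Taylor's formula, as $p\ge4$, and for $x\ge1$ the right-hand side is increasing. Taking $x=\Delta$ and $x_0=\E\Delta$ and integrating over $y$, we find
\begin{equation}\label{eq:taylor}
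\E\|f-\Pi_\by f\|_p^p\le\int u^{p/2}\dd\mu+21p^2\,\frac{b^{3/2}}\eta .
\end{equation}

It remains to bound the integral. Let $\Sigma'=\int u^{p/2-1}f\otimes f\dd\mu\preceq\Sigma$ have eigenvalues $x_1\ge x_2\ge\dots$ and orthonormal eigenvectors $v_1,v_2,\dots$. If $\dim\cU\le k$, then $\|f-P_\cU f\|^2=1-\langle f,P_\cU f\rangle$ and the convexity of $x\mapsto x^{p/2}$ imply
\[
\int u^{p/2}\dd\mu\le\|f-P_\cU f\|_p^p+\frac p2\tr\big(\Sigma'(P_\cU-A)\big).
\]
We have $\tr(\Sigma'P_\cU)\le\sum_{i\le k}x_i$ and $A\succeq0$, as well as
\[
I-A\preceq(1+\eta)(I+M\Sigma)^{-1}\preceq(1+\eta)(I+M\Sigma')^{-1}.
\]
Therefore
\[
\tr\big(\Sigma'(P_\cU-A)\big)\le\sum_{i\le k}x_i\langle v_i,(I-A)v_i\rangle\le(1+\eta)\sum_{i\le k}\frac{x_i}{1+Mx_i}\le(1+\eta)\frac kM .
\]
Taking the infimum over $\cU$ and using~\eqref{eq:taylor} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $1\le p<\infty$. If $m/k\to\infty$, then $C_p(k,m)\le1+\big(\frac12+o(1)\big)\frac km$.
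\end{theorem}

\begin{proof}
By Lemma~\ref{lem:monotone}, we may assume $p\ge4$. Fix $0<\eta<1/2$ and put
\[
m_1=\lfloor\eta m\rfloor,\qquad n=m-m_1,\qquad M=(1-2\eta)m,\qquad\delta=\frac k{\eta m}.
\]
Let $m/k$ be so large that $\delta<1$ and $n\ge M(1+2\sqrt{p\delta}/\eta)$. Write $d=d_k^{(p)}(f)$. By Theorem~\ref{thm:main}, for all $\bz$ in a subset of $\Omega^{m_1}$ of positive measure, the residual $g=f-\Pi_\bz f$ satisfies $\|g\|_p\le d/(1-\delta)$. Also $d_k^{(p)}(g)\le d$. We claim that for each such $\bz$,
\begin{equation}\label{eq:twostage}
s_n^{(p)}(g)^p\le d^p\bigg(1+(1-\delta)^{-p}\Big(\frac p2\cdot\frac{1+\eta}{1-2\eta}\cdot\frac km+21p^2\,\frac{(p\delta)^{3/2}}\eta\Big)\bigg).
\end{equation}
This is clear if $\|g\|_p\le d$. Otherwise it follows from Lemma~\ref{lem:additive}, applied to $g/\|g\|_p$ with $b=1-(d/\|g\|_p)^p\le p\delta$.

The residual of $g$ with respect to its own samples at $\by\in\Omega^n$ is $f-\Pi_{(\bz,\by)}f$. By Fubini's theorem, the right-hand side of~\eqref{eq:twostage} therefore bounds $s_m^{(p)}(f)^p$. Hence $\limsup\frac mk(C_p(k,m)-1)\le\frac{1+\eta}{2(1-2\eta)}$, and we let $\eta\to0$.
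\end{proof}

\section{Extremal examples}

All lower bounds are obtained on $\Omega=\{1,\dots,N\}$, $N>m$, with the counting measure. In this case $s_m^{(p)}$ is a minimum over sets of $m$ distinct indices. We use two families of examples. Instances of the first occur in~\cite{DRVW,NU,YB}. Instances of the second occur in~\cite{BDM} and, with Gaussian vectors and the entrywise norm, in~\cite{MW}. We write $e_i$ for the standard unit vectors.

\begin{lemma}\label{lem:examples}
Let $\delta>0$, and let $J\subset\Omega$ be the set of indices that are not sampled.
\begin{itemize}
\item[\upshape (i)] Let $N=k+n$, let $W\in\R^{n\times N}$ have rank $n$, and put $f(i)=(W^TW+\delta I)^{-1/2}e_i$. Then
\[
d_k^{(p)}(f)^p\le\sum_{i=1}^N\|(WW^T)^{-1}We_i\|^p .
\]
The squared errors at the indices in $J$ are the diagonal entries of $(W_J^TW_J+\delta I)^{-1}$, where $W_J$ consists of the columns indexed by $J$.
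\item[\upshape (ii)] Let $v_1,\dots,v_N\in\R^k$ and put $f(i)=(\delta^{-1/2}v_i,e_i)\in\R^k\times\R^N$. Then $d_k^{(p)}(f)^p\le N$, and the squared error at $i\in J$ is
\[
1+v_i^TB_Jv_i,\qquad B_J=\Big(\sum_{l\notin J}v_lv_l^T+\delta I\Big)^{-1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Ad~(i). The squared distance from $f(i)$ to the $k$-dimensional space $\ker W$ is at most $e_i^T(W^TW)^+e_i$, and the pseudoinverse is $(W^TW)^+=W^T(WW^T)^{-2}W$. The Gramian of all $f(i)$ is $(W^TW+\delta I)^{-1}$. The Gramian of the residuals is a Schur complement of it, namely the inverse of the $J\times J$ block of $W^TW+\delta I$.

Ad~(ii). Every $f(i)$ has distance one from $\R^k\times\{0\}$. Let $V$ have the columns $v_l$, $l\notin J$. The squared error at $i$ is $1+\min_c(\delta^{-1}\|v_i-Vc\|^2+\|c\|^2)=1+v_i^T(VV^T+\delta I)^{-1}v_i$.
\end{proof}

With Gaussian data, we must rule out exponentially many selections at once. This requires a tail bound that stays strong for nearly square matrices. We derive it by a change of variables in the eigenvalue density, a standard device in random matrix theory; see, e.g.,~\cite{Johansson}.

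\begin{lemma}\label{lem:wishart}
Let $\Gamma\in\R^{a\times b}$, $a>b\ge1$, have independent standard normal entries. Let $0<\eps<1/3$ and $\eta=\eps(a-b)^2/a$. Then
\[
\mathbb P\Big(\tr(\Gamma^T\Gamma+\eta I)^{-1}\le(1-3\eps)\frac b{a-b}\Big)\le\exp\Big(-\frac{\eps^3(a-b)^2\,b}{2a}\Big).
\]
\end{lemma}

\begin{proof}
By~\cite[Section~3.2]{Muirhead}, the eigenvalues $x_1,\dots,x_b$ of $\Gamma^T\Gamma$, in random order, have a density on $(0,\infty)^b$ proportional to $\prod_ix_i^{(a-b-1)/2}\mathrm e^{-x_i/2}\prod_{i<l}|x_i-x_l|$. Put $z_i=\eta/(x_i+\eta)$ and $z=\sum_iz_i$. The map
\[
x_i\mapsto x_i(1-\eps z_i)=x_i-\eps\eta(1-z_i)
\]
is a diffeomorphism of $(0,\infty)$ with derivative $1-\eps z_i^2$ and divided differences $1-\eps z_iz_l$. Substituting it in every coordinate of the integral of the density gives
\[
1=\E\Big(\mathrm e^{\eps\eta(b-z)/2}\prod_i(1-\eps z_i)^{(a-b-1)/2}\prod_{i\le l}(1-\eps z_iz_l)\Big).
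\]
We have $1-\eps x\ge\exp(-\eps x/(1-\eps))$ for $0\le x\le1$, and $\sum_{i\le l}z_iz_l\le(z^2+z)/2$. Hence
\[
1\ge\E\exp\Big(\frac\eps2\Big[\eta b-\frac{z(a-b+\eta+z)}{1-\eps}\Big]\Big).
\]
On the event in the lemma, $z\le(1-3\eps)\eta b/(a-b)$, and so $\eta+z\le\eta a/(a-b)=\eps(a-b)$. Since $(1-3\eps)(1+\eps)\le(1-\eps)^2$, the square bracket is then at least $\eps\eta b$. The event thus has probability at most $\exp(-\eps^2\eta b/2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

The upper bounds in (i) and (ii) are contained in Theorem~\ref{thm:main}, and the one in (iv) is Theorem~\ref{thm:strong}. The one in (iii) follows from Theorem~\ref{thm:slight}, because $\lambda\to\infty$ and $\Lambda_0/\lambda\to1$ for every fixed $\eps$. We now prove the lower bounds.

\medskip
Ad~(i). Let $t=m+1-k$, $n=2t-1$, $N=k+n$, and $\ell=\lfloor N/n\rfloor$. In Lemma~\ref{lem:examples}(i), let $W$ consist of $\ell$ copies of the $n\times n$ identity matrix, padded with zero columns. Then $d_k^{(p)}(f)^p\le n\ell^{1-p}$. There are $N-m=t$ unsampled indices. Each has squared error at least $1/(1+\delta)$, since $(A^{-1})_{ii}\ge1/A_{ii}$ for positive definite $A$. Letting $\delta\to0$ gives $C_p(k,m)\ge(t/n)^{1/p}\ell^{1-1/p}$. From $n\ell\ge k+1$ and $\ell\ge1$ we get $(3t-2)\ell\ge k+t=\lambda t$. Since also $n\le3t-2$, it follows that
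\[
C_p(k,m)\ge\frac t{3t-2}\,\lambda^{1-1/p}.
\]
The fraction exceeds $1/3$, and it equals one for $m=k$.

\medskip
Ad~(iv). In Lemma~\ref{lem:examples}(ii), let $N=kL$ and let each standard unit vector of $\R^k$ occur $L>m$ times among the $v_i$. Suppose the $j$th one is sampled $m_j$ times. The function $x\mapsto(1+1/x)^{p/2}$ is log-convex on $(0,\infty)$, so the $p$th power of the error is at least
\[
(L-m)\sum_{j=1}^k\Big(1+\frac1{m_j+\delta}\Big)^{p/2}\ge(L-m)\,k\Big(1+\frac1{m/k+\delta}\Big)^{p/2}.
\]
Letting $L\to\infty$ and $\delta\to0$ shows that $C_p(k,m)\ge\sqrt{1+k/m}$ for all $p$, $k$ and $m$. For $p=2$ this is the example from~\cite{BDM}.

\medskip
Ad~(ii). If $m/k\to\infty$, then $\lambda\to1$, and the bound just proved suffices. Passing to subsequences, we may thus assume that $m/k$ is bounded. Then $k\to\infty$ and $(m-k)^2/k\to\infty$. Fix $0<\eps<1/4$. We use Lemma~\ref{lem:examples}(ii) with independent standard Gaussian vectors $v_i$, with $N=\lceil m/\eps\rceil=O(k)$, and with $\delta=\eps(m-k)^2/m$.

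Fix a set $J$ of $N-m$ indices. By Lemma~\ref{lem:wishart} with $a=m$ and $b=k$,
\begin{equation}\label{eq:traceB}
\tr B_J>(1-3\eps)\frac k{m-k}
\end{equation}
fails with probability $o(2^{-N})$. Condition on vectors $v_l$, $l\notin J$, satisfying~\eqref{eq:traceB}. The variables $v_i^TB_Jv_i$, $i\in J$, are then independent, with mean $\tr B_J$ and variance $2\tr B_J^2\le2\delta^{-1}\tr B_J$. By Chebyshev's inequality, each of them is below $(1-\eps)\tr B_J$ with probability at most
\[
q=\frac{2m}{\eps^3(1-3\eps)\,k\,(m-k)}\to0 .
\]
The probability that this happens for at least $\eps N$ indices is at most $2^Nq^{\eps N}=o(2^{-N})$.

We take a union bound over the at most $2^N$ sets $J$. It shows that eventually there are vectors $v_i$ for which every selection leaves at least $(1-2\eps)N$ indices with squared error at least $1+(1-4\eps)k/(m-k)\ge(1-4\eps)\lambda$. Hence $C_p(k,m)\ge(1-2\eps)^{1/p}\sqrt{(1-4\eps)\lambda}$, and $\eps$ was arbitrary.

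\medskip
Ad~(iii). With $\theta=2/p$ and $\sigma=1-\theta$, let now
\[
t=m-k,\qquad b=\lceil\theta t/\sigma\rceil,\qquad n=t+b,\qquad N=k+n=m+b .
\]
Then $b/t\to\theta/\sigma$, $n/t\to1/\sigma$, $N/(\lambda t)\to1$, and $n/N\to0$. Fix $0<\eps<1/3$ and an integer $L>4$ with $(1-2/\sqrt L)^2\ge1-\eps$, and put $\eta=\eps t^2/n$. With probability tending to one, a standard Gaussian matrix $\Gamma\in\R^{n\times Ln}$ has the following properties:
\begin{itemize}
\item[(a)] every column has squared norm at most $(1+\eps)n$;
\item[(b)] $\Gamma\Gamma^T\succeq(1-\eps)Ln\,I$;
\item[(c)] every $n\times b$ submatrix $\Gamma'$ satisfies $\tr(\Gamma'^T\Gamma'+\eta I)^{-1}\ge(1-3\eps)b/t$.
\end{itemize}
Property (a) follows from the exponential tail bound for chi-squared variables. Property (b) holds because the smallest singular value is at least $\sqrt{Ln}-2\sqrt n$ with probability at least $1-\mathrm e^{-n/2}$~\cite[Theorem~II.13]{DS}. By Lemma~\ref{lem:wishart}, property (c) fails with probability at most $2^{Ln}\exp(-\eps^3t^2b/(2n))\to0$.

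Fix such a $\Gamma$, and form $W\in\R^{n\times N}$ by repeating its columns cyclically. Eventually $WW^T\succeq\lfloor N/(Ln)\rfloor\Gamma\Gamma^T\succeq(1-\eps)^2N\,I$. We apply Lemma~\ref{lem:examples}(i) with $\delta=\min\{\eta,t/b\}$ and obtain
\[
d_k^{(p)}(f)\le\frac{\sqrt{(1+\eps)n}}{(1-\eps)^2\,N^{1-1/p}} .
\]
Every selection leaves a set $J$ of $b$ indices, and $\tr(W_J^TW_J+\delta I)^{-1}\ge(1-3\eps)b/t$. Indeed, if the columns of $W_J$ are distinct, this follows from (c). Otherwise $W_J^TW_J$ is singular and the trace is at least $1/\delta$. Since $p\ge2$, Jensen's inequality gives $s_m^{(p)}(f)\ge b^{1/p}\sqrt{(1-3\eps)/t}$. Up to a factor that tends to one as $\eps\to0$, we conclude that $C_p(k,m)$ is at least
\[
\frac{b^{1/p}N^{1-1/p}}{\sqrt{tn}}=\Big(\frac bt\Big)^{1/p}\Big(\frac tn\Big)^{1/2}\Big(\frac Nt\Big)^{1-1/p}=\big(\theta^{\theta/2}\sigma^{\sigma/2}+o(1)\big)\,\lambda^{1-1/p}.
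\]
As $\theta^{\theta/2}\sigma^{\sigma/2}=c_p$, the proof is complete.\qed

\end{document}
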